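\documentclass[11pt]{article}
\usepackage[a4paper,hscale=0.72,vscale=0.78,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coroll}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Contraction at the rate of the spectral gap\\ for lattice diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

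\begin{document}
\maketitle

\begin{abstract}
We determine the optimal dimension-free Wasserstein contraction rate for Langevin diffusions with nearest neighbour interaction on graphs of polynomial growth. The single-site potential is strongly confining but need not be convex, and the interaction need not be weak or ferromagnetic. If the spectral gap is bounded below uniformly in the volume and the boundary condition, then each system contracts at every rate below its own gap, with a prefactor independent of the volume. The contraction holds almost surely and site by site, hence in all $L^p$ Wasserstein distances, $1\le p\le\infty$, over all $\ell^q$ norms. The hypothesis is necessary for uniform contractivity, and no rate above the gap is possible. The result covers chains with arbitrary coupling strength and the lattice $\varphi^4$ model up to its critical point. It rests on a pointwise bound for the logarithmic derivatives of the heat kernel.
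\end{abstract}

\section{Introduction}

We study the overdamped Langevin dynamics
\begin{equation}\label{sde}
dX^i_t=-\tfrac12\,\partial_iH(X_t)\,dt+dB^i_t,\qquad i\in\Lambda,
\end{equation}
of spins $x^i\in\R^k$ indexed by a finite part $\Lambda$ of a lattice. The $B^i$ are independent Brownian motions, $\partial_i$ is the gradient in $x^i$, and $H$ is a sum of single-site potentials $U(x^i)$ and nearest neighbour interactions. Let $(P_t)$ be the transition semigroup and $W$ a Wasserstein distance. We ask for which $c$ the estimate
\begin{equation}\label{question}
W(\nu P_t,\nu'P_t)\ \le\ C\,e^{-ct}\,W(\nu,\nu')
\end{equation}
holds for all initial laws, with $C$ independent of $\Lambda$.\medskip

For the Euclidean distance and $C=1$, (\ref{question}) is equivalent to uniform convexity of $H$ \cite{RS}. Eberle \cite{E} showed that a prefactor removes this restriction. Using componentwise reflection couplings, he proved (\ref{question}) for the Kantorovich distance over the $\ell^1$ norm, for non-convex $U$ and sufficiently weak interaction. He also noted that the bounds are not sharp, and that phase transitions obstruct contractivity at strong coupling. For $L^2$ Wasserstein distances there are results at high temperature and weak interaction \cite{M1,LMM}. Recently, Lu \cite{Lu} proved contractivity in all $L^p$ Wasserstein distances, $p\le\infty$, for semiconvex potentials whose drift is dissipative at distances beyond some $R$. The constants there grow exponentially in $R^2$, and for (\ref{sde}) with non-convex $H$, $R^2$ is typically of order $|\Lambda|$. Lu also shows that the case $p=\infty$ is equivalent to a time-uniform logarithmic Sobolev inequality for the transition laws.\medskip

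The equilibrium theory, in contrast, does not need weak interaction. A spectral gap that is uniform in volume and boundary condition is equivalent to a uniform logarithmic Sobolev inequality, and to exponential decay of correlations \cite{SZ,LY,Y}. These conditions imply uniform relaxation of local observables \cite{SZ,Z}, with a prefactor such as $\sum_i\|\partial_if\|_\infty$. For the test functions that determine the $\ell^1$ Kantorovich distance, this prefactor is of order $|\Lambda|$, so (\ref{question}) does not follow. For discrete spins, spatial mixing is known to give contractivity if the dynamics is replaced by one that resamples large blocks \cite{DSVW}.\medskip

Here we show that the equilibrium condition does imply (\ref{question}), in all the distances just mentioned, and with every rate below the spectral gap. Thus the gap acts as a Bakry--\'Emery curvature bound, up to a dimension-free prefactor and an arbitrarily small loss in the rate. Two examples indicate the range of the result.

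\begin{example}[\bf Chains with strong interaction]
Let $H(x)=\sum_iU(x^i)+\alpha\sum_iV(x^i-x^{i+1})$ on $\mathbb Z/n\mathbb Z$, where $U(z)=(|z|^2-1)^2$ and $V$ is smooth and even with bounded second derivatives. This is an instance of the nearest neighbour model in \cite{E}, where $\alpha$ has to be small. By Corollary \ref{corchain}, (\ref{question}) holds uniformly in $n$ for every $\alpha\in\R$.
\end{example}

\begin{example}[\bf The $\varphi^4$ model]
For the ferromagnetic $\varphi^4$ model on $\mathbb Z^d$, dimension-free contractivity holds if and only if the susceptibility is finite, cf.\ Corollary \ref{corphi}.
\end{example}

The main step of the proof is to show that, for large $T$, the function $\log P_Te^\psi$ hardly depends on any single spin, uniformly in $\psi$ and in all the other spins. We regard it as the value function of a control problem \cite{Fl}. The difficulty is that in a large volume the controlled process is almost singular w.r.t.\ equilibrium, and the control at remote sites may depend on the spin under consideration. We therefore consider the entropy in a ball {\em conditionally on everything outside the ball}. We combine it with a second functional that measures how strongly the control depends on the spins inside. A weighted sum of these quantities over concentric balls is monotone in time, and this gives superpolynomial decay. A separate argument with many disjoint shells then yields the exact rate.

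Entropy production in nested boxes goes back to \cite{HS1,Fr}, and the summation over balls is a form of the hole-filling trick from elliptic regularity theory. That an optimally controlled process stays close to equilibrium at intermediate times is known as the turnpike property; see \cite{Co} for an approach by reflection coupling. The passage from the spectral gap to uniform bounds for local functions follows an idea used in \cite{HS2,LS}.\medskip

Section 2 contains the results. The main theorem is proven in Sections 3, 4 and 5, and the remaining statements in Section 6.

\section{Main results}

\subsection{Contractivity and the spectral gap}

Let $\G$ be a countable graph, not necessarily connected, with graph distance $d$. We assume that for a constant $D\ge1$,
\begin{equation}\label{growth}
|\{j: d(i,j)\le r\}|\ \le\ D\,(1+r)^D\qquad\text{for all }i\text{ and }r\ge0 .
\end{equation}
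Examples are $\mathbb Z^d$ and the disjoint union of all discrete tori of a given dimension. Let $U\in C^\infty(\R^k)$, and let a function $V_{ij}\in C^\infty(\R^k\times\R^k)$ be given for each edge. We assume that
\begin{equation}\label{ass}
\nabla^2U(z)\ \ge\ (a|z|^\theta-L)\,I,\qquad \|\nabla^2V_{ij}\|\ \le\ L,
\end{equation}
with constants $a,L>0$ and $\theta>1$. Quartic double wells correspond to $\theta=2$.

A {\em system} is a finite non-empty set $\Lambda\subset\G$ together with a boundary condition $\xi\in(\R^k)^{\G\setminus\Lambda}$. Its Hamiltonian is
\[
H(x)=\sum_{i\in\Lambda}U(x^i)+\sum_{\text{edges }ij\text{ meeting }\Lambda}V_{ij}(x^i,x^j),\qquad\text{where }x^j=\xi^j\text{ for }j\notin\Lambda .
\]
The process (\ref{sde}) has generator $\cL=\frac12(\Delta-\nabla H\cdot\nabla)$ and is reversible w.r.t.\ $\mu=\mu_{\Lambda,\xi}=Z^{-1}e^{-H}dx$. We write $p_t(x,z)$ for its transition density w.r.t.\ $\mu$. The spectral gap of the system and the uniform gap are
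\[
\lambda(\Lambda,\xi)=\inf_f\frac{\mu(|\nabla f|^2)}{2\Var_\mu(f)},\qquad\lambda_*=\inf_{\Lambda,\xi}\lambda(\Lambda,\xi).
\]
Let $C^1_b$ denote the bounded $C^1$ functions with bounded gradient.

\begin{thm}[\bf Contractivity at the rate of the gap]\label{main}
Suppose that $\lambda_*>0$, and let $0<c<c'$. There are constants $C<\infty$ and $\eta>0$, depending only on $c,c',\lambda_*,k,D,a,\theta$ and $L$, such that the following holds for every system with $\lambda(\Lambda,\xi)\ge c'$.
\begin{enumerate}
\item[(i)] For all $x,y$ and $t\ge0$, there is a coupling $(X,Y)$ of $\delta_xP_t$ and $\delta_yP_t$ such that almost surely,
\[
|X^j-Y^j|\ \le\ Ce^{-ct}\sum_{i\in\Lambda}e^{-\eta d(i,j)}\,|x^i-y^i|\qquad\text{for all }j\in\Lambda .
\]
\item[(ii)] For all $f\in C^1_b$, $i\in\Lambda$ and $t\ge0$,
\[
|\partial_iP_tf|\ \le\ Ce^{-ct}\sum_{j\in\Lambda}e^{-\eta d(i,j)}\,P_t|\partial_jf| .
\]
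\item[(iii)] For all $x,y,z$ and $t\ge1$,
\[
|\log p_t(x,z)-\log p_t(y,z)|\ \le\ Ce^{-ct}\sum_{i\in\Lambda}\min(|x^i-y^i|,1).
\]
\end{enumerate}
\end{thm}

With $c'=\lambda_*$ the theorem applies to all systems at once. For $p,q\in[1,\infty]$, let $W_{p,q}$ be the $L^p$ Wasserstein distance based on the $\ell^q$ norm of $(|x^i-y^i|)_{i\in\Lambda}$. The distance $W_{\ell^1}$ of \cite{E} is $W_{1,1}$.

\begin{coroll}[\bf The optimal rate]\label{corW}
In the situation of Theorem \ref{main}, there is a constant $C$, depending on the same parameters, such that for all $p,q\in[1,\infty]$,
\begin{equation}\label{Wpq}
W_{p,q}(\nu P_t,\nu'P_t)\ \le\ Ce^{-ct}\,W_{p,q}(\nu,\nu')\qquad\text{for all }\nu,\nu'\text{ and }t\ge0 .
\end{equation}
Conversely, a system that satisfies (\ref{Wpq}) for some $p,q$ and some finite $C$ has $\lambda(\Lambda,\xi)\ge c$. Hence, for each pair $(p,q)$, (\ref{Wpq}) holds with constants $c>0$ and $C$ common to all systems if and only if $\lambda_*>0$, and then the supremum of the possible rates is $\lambda_*$.
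\end{coroll}

The condition $\lambda_*>0$ is a standard way of expressing the absence of a phase transition. The following equivalences are known in closely related settings \cite{SZ,LY,Y}. We include a proof for the present one in Section 6.

\begin{prop}\label{static}
The following conditions are equivalent, with constants that depend only on each other and on $k,D,a,\theta,L$.
\begin{enumerate}
\item[(a)] $\lambda_*>0$.
\item[(b)] There are $C,\kappa_0>0$ such that $|\Cov_\mu(g(x^i),g'(x^j))|\le Ce^{-\kappa_0d(i,j)}$ for all systems, all $i,j\in\Lambda$ and all $1$-Lipschitz functions $g,g'$ on $\R^k$.
\item[(c)] There is $C$ such that the relative entropy satisfies $\Ent(u\mu\,|\,\mu)\le C\mu(|\nabla u|^2/u)$ for all systems and all probability densities $u$.
\end{enumerate}
\end{prop}

\subsection{Consequences}

Several estimates that are familiar for uniformly convex potentials now hold with the spectral gap in place of the curvature.

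\begin{coroll}[\bf Gradient, entropy and density bounds]\label{corcons}
In the situation of Theorem \ref{main}, the following holds with constants independent of the system.
\begin{enumerate}
\item[(a)] $|\nabla P_tf|\le Ce^{-ct}P_t|\nabla f|$, and the laws $\delta_xP_t$ satisfy a logarithmic Sobolev inequality uniformly in $x$ and $t$.
\item[(b)] $\Ent(\nu P_t\,|\,\mu)\le Ce^{-2ct}\Ent(\nu\,|\,\mu)$ for all $\nu$ and $t\ge0$.
\item[(c)] $\sup_{x,z}|\log p_t(x,z)|\le C|\Lambda|e^{-ct}$ for $t\ge1$.
\end{enumerate}
\end{coroll}

By (b), the logarithmic Sobolev constant affects only the prefactor in the decay of entropy. By (c), the mixing time in the uniform norm is at most $c^{-1}\log|\Lambda|+O(1)$.

\subsection{Examples}

\begin{coroll}[\bf Chains]\label{corchain}
If every vertex of $\G$ has at most two neighbours, then $\lambda_*>0$ for all potentials satisfying (\ref{ass}).
\end{coroll}

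\begin{coroll}[\bf $\varphi^4$ model]\label{corphi}
Let $\G=\mathbb Z^d$, $k=1$, $U(z)=g_4z^4+g_2z^2$ with $g_4>0$, $g_2\in\R$, and $V_{ij}(z,z')=-\beta zz'$ with $\beta\ge0$. Then $\lambda_*>0$ if and only if the susceptibility $\sup_\Lambda\max_{i}\sum_{j}\mu_{\Lambda,0}(x^ix^j)$ is finite.
\end{coroll}

\begin{remark}[\bf Scope]
Unlike \cite{E}, we need a gradient drift and more than quadratic confinement. We do not treat mean-field interactions, and we do not compute $C$. The coupling in Theorem \ref{main}\,(i) couples the laws at a given time, and is not claimed to come from a Markovian coupling of the processes. For the synchronous coupling, the almost sure rate is determined by the worst Hessian, cf.\ \cite[Proposition 4]{M2}.
\end{remark}

\section{Estimates for short times}\label{secshort}

This section does not use the spectral gap. Constants $C$ may change from line to line but never depend on the system. For $S\subset\Lambda$, $\partial S$ is the set of sites in $\Lambda\setminus S$ adjacent to $S$, and $\nabla_S=(\partial_j)_{j\in S}$. We write $\osc_if$ for the supremum of $|f(x)-f(y)|$ over all $x,y$ that differ only at $i$. By (\ref{growth}), $\sum_je^{-\varepsilon d(i,j)}$ is bounded in $i$ for each $\varepsilon>0$. Since $H$ is smooth and $\nabla^2H\ge-C$, the process does not explode, $C_c^\infty$ is a core for $\cL$, and $p_t$ is smooth, positive and symmetric \cite{BGL}.

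\subsection{Propagation of differences}

Let $\Lambda'\subset\Lambda$, and let $X,Y$ be continuous paths with
\[
\tfrac{d}{dt}(X^j-Y^j)=-\tfrac12\big(\partial_jH(X)-\partial_jH(Y)\big)+w^j\qquad\text{for }j\in\Lambda' .
\]
By (\ref{ass}), $(z-z')\cdot(\nabla U(z)-\nabla U(z'))\ge2a_0|z-z'|^{2+\theta}-L|z-z'|^2$ for some $a_0>0$. Hence $r_j=|X^j-Y^j|$ satisfies
\begin{equation}\label{ode}
\dot r_j\ \le\ -a_0r_j^{1+\theta}+C_0\sum_{d(l,j)\le1}r_l+|w^j|,\qquad j\in\Lambda'.
\end{equation}
The matrix $Q=(C_01_{d(j,l)\le1})$ satisfies $(e^{tQ})_{jl}\le e^{\gamma t-d(j,l)}$ for a constant $\gamma>0$. Dropping the first term in (\ref{ode}), we obtain for $j\in\Lambda'$
\begin{equation}\label{duh}
r_j(t)\le\sum_{l\in\Lambda'}e^{\gamma t-d(j,l)}r_l(0)+\int_0^te^{\gamma(t-s)}\Big(\sum_{l\in\Lambda'}e^{-d(j,l)}|w_s^l|+C\sum_{l\in\partial\Lambda'}e^{-d(j,l)}r_l(s)\Big)ds .
\end{equation}
Suppose now that $w=0$, that $X$ and $Y$ agree outside $\Lambda'$, and that $X_0,Y_0$ differ only at $i$. Then $r=\max_jr_j$ satisfies $\dot r\le-a_0r^{1+\theta}+Cr$, so $r(t)\le C(1+t^{-1/\theta})$ whatever the initial difference is. This bound is integrable at $0$ because $\theta>1$. Applying (\ref{duh}) to $\Lambda'\setminus\{i\}$ gives
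\begin{equation}\label{onesite}
r_i(t)\le C(1+t^{-1/\theta}),\qquad r_j(t)\le Ce^{\gamma t-d(i,j)}\quad\text{for }j\ne i .
\end{equation}
For synchronously coupled solutions of (\ref{sde}), these bounds imply that for $f,\psi\in C^1_b$,
\begin{align}
|\partial_iP_tf|&\le\sum_je^{\gamma t-d(i,j)}P_t|\partial_jf|,\label{speed}\\
|\partial_iP_tf|&\le CP_t|\partial_if|+Ct\sum_je^{-d(i,j)}P_t|\partial_jf|\qquad(t\le1),\label{speed2}\\
\osc_i\log P_te^\psi&\le C(1+t^{-1/\theta})\sum_je^{\gamma t-d(i,j)}\|\partial_j\psi\|_\infty .\label{speed3}
\end{align}
For (\ref{speed2}), use (\ref{duh}) first on $\Lambda$ and then on $\Lambda\setminus\{i\}$.

\subsection{Tilted processes and an a priori bound}

For a bounded progressively measurable process $w$, we say that $Y$ has {\em control} $w$ if
$dY=(-\frac12\nabla H(Y)+w)\,ds+dB$. Fix $\psi\in C^1_b$ and $T>0$, and set
\begin{equation}\label{tilt}
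f_s=\log P_{T-s}e^\psi,\qquad\nu_s^x=e^{f_s-f_0(x)}\,p_s(x,\cdot)\,\mu .
\end{equation}
Then $\partial_sf=-\cL f-\frac12|\nabla f|^2$. The {\em tilted process} from $x$ is the process $X$ with $X_0=x$ and control $v_s=\nabla f_s(X_s)$. It is a Doob transform of (\ref{sde}), and $X_s$ has law $\nu^x_s$. By It\^o's formula,
$\E f_s(X_s)-f_0(x)=\frac12\E\int_0^s|v|^2$.

If $Y$ starts at $y$ and has control $w$, then $\Ent(\Law(Y_s)\,|\,\delta_yP_s)\le\frac12\E\int_0^s|w|^2$ by Girsanov's theorem. Changing the reference measure to $\nu^y_s$ and using the last identity, we obtain
\begin{equation}\label{compare}
\Ent(\Law(Y_s)\,|\,\nu^y_s)+f_0(x)-f_0(y)\ \le\ \E\big[f_s(X_s)-f_s(Y_s)\big]+\tfrac12\,\E\int_0^s(|w|^2-|v|^2).
\end{equation}

The next lemma is a sitewise relative of Hamilton's gradient estimate \cite{Ha}.

\begin{lemma}\label{apriori}
There is a constant $M$ such that $\|\partial_i\log P_te^\psi\|_\infty\le M$ and $\osc_i\log P_te^\psi\le M$ for all systems, $i\in\Lambda$, $\psi\in C_b^1$ and $t\ge1$.
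\end{lemma}

\begin{proof}
It suffices to consider $t=1$. Let $m(t)$ and $o(t)$ be the maxima over $i$ of the two quantities. By (\ref{speed}) and (\ref{speed3}), for $0<h\le1$,
\begin{equation}\label{mo}
m(t+h)\le Cm(t),\qquad o(t+h)\le Ch^{-1}m(t).
\end{equation}
Let $X$ be the tilted process from $x$ for $T=t+h$. Let $Y$ start at $x$ with the same noise, and with the control $v$ except that its $i$-th component is set to zero. Since $|v^i_s|\le Cm(t)$ for $s\le h$, (\ref{duh}) gives $r_i(s)\le Cm(t)s$, and then $\sum_{j\neq i}r_j(h)\le Cm(t)h^2$. Thus by (\ref{compare}),
\[
\tfrac12\,\E\int_0^h|v^i_s|^2ds\ \le\ o(t)+Cm(t)^2h^2 .
\]
Applying (\ref{speed2}) to $e^{f_0}=P_se^{f_s}$ gives $|\partial_if_0(x)|\le C\,\E|v_s^i|+Chm(t)$ for $s\le h$. We square and average over $s$ to get $m(t+h)^2\le C(o(t)/h+hm(t)^2)$. Together with (\ref{mo}), this yields
\[
m(t+2h)^2\ \le\ C\big(h^{-2}m(t)+h\,m(t)^2\big).
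\]
If $m(t)\le\bar m$ and $h=\bar m^{-1/3}$, the right side is at most $2C\bar m^{5/3}$. This is at most $\bar m^2/4$ for $\bar m\ge M_0$, where $M_0$ is a large constant. Starting from $m(0)\le2^NM_0$ for some $N$ and halving repeatedly, we find a time $t_0\le2\sum_{n\ge1}(2^nM_0)^{-1/3}\le1/2$ with $m(t_0)\le M_0$. Now apply (\ref{mo}) with $h=1-t_0$.
\end{proof}

Define
\[
\delta(t)=\sup\ \osc_i\log P_te^\psi ,
\]
where the supremum is over all systems, sites and $\psi\in C^1_b$. By the semigroup property, $\delta$ is non-increasing. Letting $e^\psi\mu$ approach a point mass and using symmetry, we see that for $t\ge1$, in each of its two arguments,
\begin{equation}\label{kernel}
\osc_i\log p_t\le\delta(t)\le M\qquad\text{and}\qquad|\partial_i\log p_t|\le M .
\end{equation}
In particular, $\log p_t(x,\cdot)\in C_b^1$.

\section{Loss of memory}\label{secmemory}

In this section and the next we assume $\lambda_*>0$, and constants may depend on $\lambda_*$. A quantity is called {\em small} if it is $O(T^{-n})$ as $T\to\infty$ for every $n$, uniformly in all other data. Our aim is the following statement.

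\begin{prop}\label{memory}
$\delta(T)$ is small.
\end{prop}

\subsection{Conditional entropies}

For $S\subset\Lambda$, let $\Pi_S$ be the conditional expectation under $\mu$ given the spins outside $S$. The conditional measures are Gibbs measures of systems on $S$. Hence they satisfy Poincar\'e and logarithmic Sobolev inequalities uniformly, by Proposition \ref{static}. By Herbst's argument and the entropy inequality \cite{BGL}, each such measure $\mu'$ satisfies
\begin{equation}\label{T1}
|\nu'(g)-\mu'(g)|^2\ \le\ C\,\mathrm{Lip}(g)^2\,\Ent(\nu'\,|\,\mu')
\end{equation}
for all $\nu'$, where $\mathrm{Lip}$ refers to the Euclidean norm. If $g$ depends only on some of the coordinates, the entropy may be replaced by that of the corresponding marginals.

For $j\notin S$,
\begin{equation}\label{comm}
\partial_j\Pi_Sg=\Pi_S\partial_jg-K_jg,\qquad K_jg:=\Pi_S(g\,\partial_jH)-\Pi_Sg\;\Pi_S\partial_jH ,
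\end{equation}
and $K_j=0$ unless $j\in\partial S$. For a unit vector $(e_j)_{j\in\partial S}$, the function $\sum_je_j\cdot\partial_jH$ is $C$-Lipschitz in $x^S$. Therefore the Poincar\'e inequality gives
\begin{equation}\label{Kbound}
\sum_j|K_jg|^2\ \le\ C\,\Pi_S(g-\Pi_Sg)^2\ \le\ C\,\Pi_S|\nabla_Sg|^2 .
\end{equation}

Fix $i\in\Lambda$ and $R\ge0$. Let $S_r=\{j\in\Lambda:d(i,j)\le R+r\}$ and $\Pi_r=\Pi_{S_r}$ for $r=0,1,2,\dots$. For a probability measure $\nu=u\mu$ put $\zeta_j=\partial_j\log u$ and
\[
\cH_r=\nu\Big(\log\frac u{\Pi_ru}\Big),\qquad\cI_r=\sum_{j\in S_r}\nu(|\zeta_j|^2),\qquad\cH_{-1}=0 .
\]
By the logarithmic Sobolev inequality, $\cH_r\le C\cI_r$. For $S=S_r$, the function $\chi_j=K_ju/\Pi_ru$ is the difference of the conditional means of $\partial_jH$ under $\nu$ and under $\mu$. Inside $S_r$, $\partial_jH$ depends only on the layer $S_r\setminus S_{r-1}$, where $S_{-1}=\emptyset$. The mean conditional relative entropy of this layer is $\cH_r-\cH_{r-1}$. Hence by (\ref{T1}),
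\begin{equation}\label{chi}
\sum_{j\in\partial S_r}\nu(|\chi_j|^2)\ \le\ C(\cH_r-\cH_{r-1}).
\end{equation}

For a sequence $(F_r)$ and a parameter $\kappa\in(0,1]$ we write $\av F=\sum_{r\ge0}e^{-\kappa r}F_r$. If $F\ge0$ and $F_{-1}=0$, then
\begin{equation}\label{hole}
\sum_{r\ge0}e^{-\kappa r}(F_{r+1}-F_r)\le2\kappa\av F,\qquad\sum_{r\ge0}e^{-\kappa r}(F_r-F_{r-1})\le\kappa\av F .
\end{equation}
This will allow us to absorb boundary terms. The constants in the next two lemmas do not depend on $\kappa$, $i$ or $R$.

\begin{lemma}\label{entropy}
Let $Y$ have a deterministic initial value and control $w$, and let $\cH_r,\cI_r$ refer to $\nu=\Law(Y_s)$. Let $\cN_r=\inf_b\E|w_s-b(Y_s)|^2$, where $b$ runs over the vector fields that have no components in $S_r$ and do not depend on the spins in $S_r$. Then $\av\cH$ is absolutely continuous for $s\ge1$, and
\[
\frac d{ds}\av\cH\ \le\ -\Big(\frac14-C\kappa\Big)\av\cI+C_1\av\cN .
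\]
\end{lemma}

\begin{proof}
Let $\hat w=\E[w_s\,|\,Y_s=\cdot\,]$. Since $p_s$ is bounded for $s\ge1$, Girsanov's theorem and the Cauchy--Schwarz inequality show that the density $u_s$ is locally bounded in $L^2(\mu)$. It solves $\partial_su=\cL u+\nabla^*(u\hat w)$ weakly, where $\nabla^*$ is the adjoint of $\nabla$ in $L^2(\mu)$. Thus $u\in L^2_{\rm loc}(H^1(\mu))$ and $\partial_su\in L^2_{\rm loc}(H^{-1}(\mu))$. The same holds for $\Pi_ru$, since $\Pi_r$ is symmetric and bounded on $H^1(\mu)$ by (\ref{comm}) and (\ref{Kbound}). We may therefore apply the chain rule to the entropies of $u+\varepsilon$ and $\Pi_ru+\varepsilon$. The first of these shows that $\nu(|\zeta|^2)$ is locally integrable in time. By (\ref{chi}) and dominated convergence as $\varepsilon\downarrow0$,
\[
\frac d{ds}\cH_r=\sum_j\nu\Big(\big(\hat w^j-\tfrac12\zeta_j\big)\cdot\partial_j\log\frac u{\Pi_ru}\Big).
\]
For $j\in S_r$ the last factor is $\zeta_j$, and these terms sum to at most $\cN_r-\frac14\cI_r$.

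For $j\notin S_r$ the last factor is $(\zeta_j-\bar\zeta_j)+\chi_j$, where $\bar\zeta_j$ is the conditional mean of $\zeta_j$ under $\nu$ given the spins outside $S_r$. For any $b$ as in the statement,
\[
\nu\big((\hat w^j-\tfrac12\zeta_j)\cdot(\zeta_j-\bar\zeta_j)\big)=\nu\big((\hat w^j-b^j)\cdot(\zeta_j-\bar\zeta_j)\big)-\tfrac12\nu\big(|\zeta_j-\bar\zeta_j|^2\big)\le\tfrac12\nu\big(|\hat w^j-b^j|^2\big).
\]
So these terms contribute at most $\frac12\cN_r$.

The terms with $\chi_j$ involve only $j\in\partial S_r\subset S_{r+1}\setminus S_r$. By (\ref{chi}), their sum is at most
\[
C\big(\cN_{r+1}+(\cI_{r+1}-\cI_r)+(\cH_r-\cH_{r-1})\big).
\]
We now sum over $r$, using (\ref{hole}) and $\cH_r\le C\cI_r$.
\end{proof}

The term $\cN_r$ includes the dependence of the entire outside control on the inside spins. For the tilted process it can be bounded by means of a second functional. For $\nu=u\mu=\nu^x_s$ and $f=f_s$ as in (\ref{tilt}), let
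\[
\cA_r=\nu(f-\Pi_rf),\qquad\cD_r=\mu\big((u+\Pi_ru)\,|\nabla_{S_r}f|^2\big)+\sum_{j\notin S_r}\nu\big(|\partial_jf-\Pi_r\partial_jf|^2\big).
\]
Choosing $b^j=\Pi_r\partial_jf$ for $j\notin S_r$ shows that $\cN_r\le\cD_r$ for the tilted process.

\begin{lemma}\label{value}
For the tilted process and $1\le s\le T-1$,
\[
\frac d{ds}\av\cA\ \ge\ \Big(\frac14-C\kappa\Big)\av\cD-C\kappa\av\cI .
\]
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_r$, $\bar u=\Pi u$ and $\bar f=\Pi f$. The functions $u,f,\bar u,\bar f$ lie in $C^1_b$ and are differentiable in $s$ as elements of $L^2(\mu)$. Since $\cA_r=\mu(u(f-\bar f))=\mu((u-\bar u)f)$, the equations for $u$ and $f$ give
\begin{align*}
\frac d{ds}\cA_r&=\mu\big((u\nabla f-\tfrac12\nabla u)\cdot\nabla(f-\bar f)\big)+\tfrac12\mu\big(\nabla(u-\bar u)\cdot\nabla f\big)-\tfrac12\mu\big((u-\bar u)|\nabla f|^2\big)\\
&=\tfrac12\mu\big((u+\bar u)|\nabla f|^2\big)-\nu(\nabla f\cdot\nabla\bar f)+\tfrac12\mu(\nabla u\cdot\nabla\bar f-\nabla\bar u\cdot\nabla f).
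\end{align*}
We insert (\ref{comm}). In the last expression the terms $\mu(\partial_ju\cdot\Pi\partial_jf)$ and $\mu(\Pi\partial_ju\cdot\partial_jf)$ cancel. Moreover, $\mu(\bar u|\partial_jf|^2)\ge\nu(|\Pi\partial_jf|^2)$ by Jensen's inequality. Completing the square for $j\notin S_r$, we get
\[
\frac d{ds}\cA_r\ \ge\ \tfrac12\cD_r+\sum_{j\in\partial S_r}\nu\Big((\partial_jf-\tfrac12\zeta_j)\cdot K_jf+\tfrac12\chi_j\cdot\Pi\partial_jf\Big).
\]
Let $\mathcal E_r=\nu(|\nabla_{S_r}f|^2)\le\cD_r$. By (\ref{Kbound}) and the definition of $\cD_r$,
\[
\sum_{j\in\partial S_r}\nu(|K_jf|^2)\le C\cD_r,\qquad\sum_{j\in\partial S_r}\nu(|\Pi\partial_jf|^2)\le2(\mathcal E_{r+1}-\mathcal E_r)+2\cD_r .
\]
Young's inequality and (\ref{chi}) now yield
\[
\frac d{ds}\cA_r\ \ge\ \tfrac14\cD_r-C\big((\mathcal E_{r+1}-\mathcal E_r)+(\cI_{r+1}-\cI_r)+(\cH_r-\cH_{r-1})\big).
\]
The claim follows by (\ref{hole}).
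\end{proof}

Set $\Phi=(8C_1+1)\av\cA-\av\cH$. We fix $\kappa$, once and for all, so small that the coefficient of $\av\cI$ in Lemma \ref{entropy} is at most $-1/8$, and that for the tilted process
\begin{equation}\label{mono}
\frac d{ds}\Phi\ \ge\ \frac1{16}\big(\av\cD+\av\cI\big),\qquad1\le s\le T-1 .
\end{equation}
On this time interval, Lemma \ref{apriori} and (\ref{kernel}) give $|f-\Pi_rf|\le M|S_r|$ and $\cH_r\le2M|S_r|$. Since $\cA_r=\mu((u-\bar u)(f-\bar f))$, we have three bounds:
\begin{equation}\label{Abounds}
|\cA_r|\le M|S_r|,\qquad|\cA_r|\le M|S_r|\sqrt{2\cH_r},\qquad|\cA_r|\le C|S_r|(\cD_r+\cI_r).
\end{equation}
The second is Pinsker's inequality. For the third, write $u-\bar u=(\sqrt u-\sqrt{\bar u})^2+2\sqrt{\bar u}\,(\sqrt u-\sqrt{\bar u})$. Then use $\mu((\sqrt u-\sqrt{\bar u})^2)\le\cH_r\le C\cI_r$ and the Poincar\'e inequality $\mu(\bar u(f-\bar f)^2)\le C\cD_r$.

\subsection{Proof of Proposition \ref{memory}}

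Let $x,y$ differ only at $i$, and let $X$ be the tilted process from $x$. By symmetry, it is enough to bound $f_0(x)-f_0(y)$ from above by a small quantity.\medskip

{\em Step 1: Single sites.} Consider the balls around an arbitrary site $j$, with $R=0$. Then $|\Phi|\le C$ on $[1,T-1]$. Let $\ell=T^{1/(D+1)}$. Using the third bound in (\ref{Abounds}) for $r\le\ell$ and the first for $r>\ell$, and the corresponding bounds on $\cH_r$, we obtain from (\ref{mono})
\[
|\Phi|\ \le\ C\ell^D\,\frac{d\Phi}{ds}+\varepsilon,\qquad\varepsilon=Ce^{-\kappa\ell/2}.
\]
Thus $(\Phi-\varepsilon)^+$ grows at least at the exponential rate $1/(C\ell^D)$ forward in time, and $(-\Phi-\varepsilon)^+$ does so backward in time. As $\Phi$ is bounded, $|\Phi|\le\varepsilon+Ce^{-\ell/C}$ on $[T/8,7T/8]$. Integrating (\ref{mono}), we find that
\begin{equation}\label{fisher}
\int_{T/8}^{7T/8}\nu^x_s(|\zeta_j|^2)\,ds\quad\text{is small, uniformly in }j .
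\end{equation}

{\em Step 2: A large ball.} From now on the balls are centred at $i$, and $R=T^2$. By (\ref{fisher}) and (\ref{growth}), there are times $s_1\in[T/8,T/4]$ and $s_2\in[3T/4,7T/8]$ at which $\av\cI$ is small. At these times $\av\cH$ is small, and so is $|\Phi|$, by the second bound in (\ref{Abounds}). Integrating (\ref{mono}) once more shows that
\begin{equation}\label{Dsmall}
\int_{s_1}^{s_2}\av\cD\,ds\quad\text{is small.}
\end{equation}

{\em Step 3: A comparison process.} Define $Y$ on $[0,T-1]$ by $Y_0=y$ and
\[
Y^j=X^j\ \text{ for }j\notin S_0,\qquad dY^j=\big(-\tfrac12\partial_jH(Y)+v^j\big)ds+dB^j\ \text{ for }j\in S_0 .
\]
Then $Y$ has control $w=v+e$, where $e^j=\frac12(\partial_jH(Y)-\partial_jH(X))$ for $j\in\partial S_0$ and $e^j=0$ otherwise. By (\ref{onesite}), $\sum_j|e^j|\le CR^De^{\gamma T-R}$. Since $|v^j|\le M$, the last term in (\ref{compare}) is small.

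Let $\cH^Y_r$ and $\cN^Y_r$ refer to $Y$. We have $|f_s(X_s)-f_s(Y_s)|\le M|S_0|$ and $|f_0(x)-f_0(y)|\le M$. Hence (\ref{compare}) gives $\Ent(\Law(Y_{s_1})\,|\,\nu^y_{s_1})\le C|S_0|$. The conditional laws of $\nu^y_{s_1}$ on $S_r$ have densities at most $e^{2M|S_r|}$ w.r.t.\ those of $\mu$. By the chain rule for entropy,
\[
\cH^Y_r(s_1)\ \le\ C|S_0|+2M|S_r| .
\]
The field $b$ with $b^j=\Pi_r\partial_jf_s$ for $j\notin S_r$ takes the same value at $X_s$ and at $Y_s$. Therefore $\cN^Y_r\le2\cD_r+2\E|e_s|^2$. Lemma \ref{entropy} and the logarithmic Sobolev inequality yield
\[
\frac d{ds}\av{\cH^Y}\ \le\ -C^{-1}\av{\cH^Y}+C\av\cD+C\,\E|e_s|^2 .
\]
Since $s_2-s_1\ge T/2$, (\ref{Dsmall}) implies that $\cH^Y_0(s_2)$ is small.

Finally, $\Pi_0f_{s_2}$ takes the same value at $X_{s_2}$ and at $Y_{s_2}$. By Pinsker's inequality,
\[
\E\big[f_{s_2}(X_{s_2})-f_{s_2}(Y_{s_2})\big]\ \le\ M|S_0|\Big(\sqrt{2\cH_0(s_2)}+\sqrt{2\cH_0^Y(s_2)}\Big),
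\]
which is small. The assertion follows from (\ref{compare}) at time $s_2$.\qed

\section{The contraction rate}\label{secrate}

We now fix a system with $\lambda(\Lambda,\xi)\ge c'$, and allow constants to depend on $c$ and $c'$. Throughout, $T$ is larger than such a constant, and
\[
\tau=\sqrt T,\qquad\sigma=e^{-c'(T-4\tau)} .
\]
By Proposition \ref{memory}, $\delta(\tau)$ is small. We will show that single-site oscillations at time $T$ are $O(\sigma)$. We treat local functions first, then functions that ignore a shell, and then all functions.

\begin{lemma}\label{local}
Let $\psi\in C^1_b$ depend only on the sites within distance $T^3$ of $i$, and let $\|\partial_j\psi\|_\infty\le e^{2c'T}$ for all $j$. Then $|P_se^\psi/\mu(e^\psi)-1|\le C\sigma$ for $T-2\tau\le s\le T$.
\end{lemma}

\begin{proof}
Suppose first that $\phi\in C^1_b$ satisfies $\|\partial_j\phi\|_\infty\le\exp(T^4-d(i,j)/2)$ for all $j$. By (\ref{speed3}),
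\[
\osc_j\log P_\tau e^\phi\ \le\ \min\big(\delta(\tau),\,Ce^{\gamma\tau+T^4-d(i,j)/2}\big).
\]
Splitting at $d(i,j)=8T^4$, we see that the sum over $j$ is at most $1$. Consequently,
\begin{equation}\label{ultra}
P_\tau e^\phi\ \le\ 3\,\mu(e^\phi)\qquad\text{everywhere.}
\end{equation}
Now assume $\mu(e^\psi)=1$ and let $F=P_{s-\tau}e^\psi-1$. By (\ref{ultra}) for $\phi=\psi$, we have $|P_\tau e^\psi-1|\le2$. The spectral gap of the system gives $\|F\|_{L^2(\mu)}\le2e^{-c'(s-2\tau)}\le2\sigma$. By (\ref{speed}) and $P_{s-\tau}e^\psi\le3$,
\[
\|\partial_jF\|_\infty\le C\exp\big((2c'+\gamma)T+T^3/2-d(i,j)/2\big).
\]
So (\ref{ultra}) also applies to $\phi=\frac12\log(\sigma^2+F^2)$. Hence $|P_se^\psi-1|\le P_\tau e^\phi\le9\sigma$.
\end{proof}

A {\em shell} is a set $S=\{j\in\Lambda:R<d(i,j)\le R+T^2\}$ with $0\le R\le T^3$. It may be empty.

\begin{lemma}\label{shell}
Let $\psi\in C^1_b$ be independent of the spins in a shell $S$, with $\|\partial_j\psi\|_\infty\le e^{2c'T}$ for all $j$. If $x,y$ differ only at $i$, then
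$|P_se^\psi(y)/P_se^\psi(x)-1|\le C\sigma$ for $T-2\tau\le s\le T$.
\end{lemma}

\begin{proof}
Write $\psi=\psi(x^{\rm in},x^{\rm out})$, where ``in'' and ``out'' are the sites with $d(i,j)\le R$ and $d(i,j)>R+T^2$. Let $\Lambda_1=\{j\in\Lambda:d(i,j)\le R+T^2/2\}$ and $\Lambda_2=\Lambda\setminus\Lambda_1$. Take independent Brownian motions $B,\tilde B$ and $z\in\{x,y\}$, and consider three solutions of (\ref{sde}):
\begin{itemize}
\item $X$ starts at $z$ and is driven by $B$;
\item $X'$ starts at $z$ and is driven by $B$ on $\Lambda_1$ and by $\tilde B$ on $\Lambda_2$;
\item $X''$ starts at $x$ and is driven by $\tilde B$ on $\Lambda_1$ and by $B$ on $\Lambda_2$.
\end{itemize}
Set $A=\psi(X_s)$ and $A'=\psi((X_s')^{\rm in},(X_s'')^{\rm out})$. Since $X'$ and $X''$ are independent, $\E e^{A'}=P_se^{\tilde\psi}(z)$, where $e^{\tilde\psi}=\E e^{\psi(\cdot\,,(X''_s)^{\rm out})}$. The function $\tilde\psi$ does not depend on $z$ and satisfies the assumptions of Lemma \ref{local}. It is therefore enough to show that $|\log\E e^A-\log\E e^{A'}|\le\sigma$. By Jensen's inequality, this follows if $\E^{\mathbb Q}|A-A'|\le\sigma$ for the two probability measures $\mathbb Q$ with densities proportional to $e^A$ and to $e^{A'}$.

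By (\ref{duh}), the Malliavin derivatives of $A$ and $A'$ w.r.t.\ the noise at any site and time are bounded by $e^{CT}$. By the Clark--Ocone formula and Girsanov's theorem, $(B,\tilde B)$ is under $\mathbb Q$ a Brownian motion plus a drift that is bounded by $e^{CT}$ at each site.

Let $r_l=|X^l-X'^l|$. It\^o's formula for $r_l^2$ and Gronwall's lemma for $\max_l\E^{\mathbb Q}r_l^2$ give $\E^{\mathbb Q}r_l(t)^2\le e^{CT}$ for all $l$ and $t\le s$. The two noises agree on $\Lambda_1$, so (\ref{duh}) applies with $\Lambda'=\Lambda_1$ and $w=0$. The set $\partial\Lambda_1$ has polynomially many sites, at distance at least $T^2/2$ from the inner sites. Hence
\[
\sum_{j\in\,\rm in}\E^{\mathbb Q}|X_s^j-X_s'^j|\ \le\ e^{CT-T^2/4}.
\]
For $z=x$, the same argument on $\Lambda_2$ gives the same bound for $\sum_{j\in\,\rm out}\E^{\mathbb Q}|X_s^j-X_s''^j|$. For $z=y$, we first compare $X$ with the solution from $x$ driven by $B$, using (\ref{onesite}). Thus $\E^{\mathbb Q}|A-A'|\le e^{CT-T^2/4}\le\sigma$.
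\end{proof}

{\bf Proof of Theorem \ref{main}\,(iii).} Let $x,y$ differ only at $i$, and let $\psi\in C_b^1$ with $P_Te^\psi(x)=1$. For $T-2\tau\le s\le T-\tau$ put
\[
p=p_s(x,\cdot),\qquad q=p_s(y,\cdot),\qquad G=P_{T-s}e^\psi,\qquad\nu=pG\,\mu,\qquad h=q/p-1 .
\]
Then $P_Te^\psi(y)-1=\nu(h)$ and $|h|\le e^M$. Since $p,q$ solve the heat equation and $G$ solves the backward equation, integration by parts gives
\begin{equation}\label{chisq}
\frac d{ds}\nu(h^2)=-\nu(|\nabla h|^2).
\end{equation}

Let $S$ be a shell. Since $|S|\delta(\tau)$ is small, $p,q$ and $G$ change by at most a factor $2$ when the spins in $S$ are varied. The conditional mean of $h$ under $p\mu$, given the spins outside $S$, is $\bar h=\Pi_Sq/\Pi_Sp-1$. The Poincar\'e inequality on $S$ therefore gives
\begin{equation}\label{shellP}
\nu\big((h-\bar h)^2\big)\ \le\ C\,\nu(|\nabla_Sh|^2).
\end{equation}
By (\ref{kernel}), (\ref{comm}) and the first inequality in (\ref{Kbound}), $\|\partial_j\bar h\|_\infty\le C$ for all $j$.

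Let $G_0$ be obtained from $G$ by setting the spins in $S$ to zero. For $|\vartheta|\le1/\sigma$, Lemma \ref{shell} applies to $\log G_0+\vartheta\bar h$. For functions $g$ that do not depend on $x^S$, we have $\mu((q-p)g)=\mu(p\bar hg)$. So the conclusion of the lemma reads
\[
\Big|\frac d{d\vartheta}\log\mu\big(pG_0e^{\vartheta\bar h}\big)\Big|\ \le\ C\sigma .
\]
Integrating from $0$ to $\pm1/\sigma$, we get $\nu(\cosh(\bar h/\sigma))\le C$, and thus $\nu(\bar h^2)\le C\sigma^2$. With (\ref{shellP}),
\[
\nu(h^2)\ \le\ C\,\nu(|\nabla_Sh|^2)+C\sigma^2 .
\]
We sum this inequality over the $\lfloor T\rfloor$ disjoint shells with $R=0,T^2,2T^2,\dots$. By (\ref{chisq}),
\[
\frac d{ds}\nu(h^2)\ \le\ -C^{-1}\lfloor T\rfloor\,\big(\nu(h^2)-C\sigma^2\big).
\]
At $s=T-\tau$ this gives $\nu(h^2)\le C\sigma^2+e^{2M-T\tau/C}\le C\sigma^2$. We have shown that
\begin{equation}\label{sharposc}
\osc_i\log P_Te^\psi\ \le\ C\sigma\qquad\text{for all }i\text{ and }\psi .
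\end{equation}

To bound derivatives, let now $G=P_Te^\psi$. Let $G_0$ be obtained from $G$ by setting all spins within distance $T^2$ of $i$ to zero. By (\ref{sharposc}), $|G-G_0|\le CT^{2D}\sigma G$. We apply (\ref{kernel}) to $G-G_0$, and (\ref{speed}) and Lemma \ref{apriori} to $G_0$. This gives
\[
|\partial_iP_1G|\ \le\ C\big(T^{2D}\sigma+e^{-T^2/2}\big)P_1G .
\]
As $T^{2D}\sigma\le Ce^{-cT}$, both $\osc_i\log P_te^\psi$ and $|\partial_i\log P_te^\psi|$ are at most $Ce^{-ct}$ for large $t$. By Lemma \ref{apriori}, this extends to all $t\ge1$. We pass to the kernel as in (\ref{kernel}) and change one spin at a time.\qed\bigskip

{\bf Proof of Theorem \ref{main}\,(ii).} We use the following result of Bakry and Ledoux \cite[Section 4]{BL}. If a probability measure $\mu'=e^{-H'}dx$ satisfies a logarithmic Sobolev inequality and $\nabla^2H'$ is bounded below, then each Borel set $A$ has boundary measure at least $C^{-1}\pi\sqrt{\log(1/\pi)}$, where $\pi=\min(\mu'(A),\mu'(A^c))$. Here $C$ depends only on the two bounds.

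If $g$ is $1$-Lipschitz or bounded by $1$, then it is subgaussian under $\mu'$, and so $|\Cov_{\mu'}(1_A,g)|\le C\pi\sqrt{\log(1/\pi)}$. The coarea formula yields $|\Cov_{\mu'}(f,g)|\le C\mu'(|\nabla f|)$. For the conditional measures of $\mu$ this gives
\begin{equation}\label{cheeger}
\Pi_S|f-\Pi_Sf|+|K_jf|\ \le\ C\,\Pi_S|\nabla_Sf| .
\end{equation}

For $t\le1$ the assertion follows from (\ref{speed}). Let $t\ge1$, $c''=(c+c')/2$ and $S=\{j\in\Lambda:d(i,j)\le2(\gamma+c')t\}$. We use part (iii) with rate $c''$. By symmetry of the kernel, the oscillation of $\log p_t(x,\cdot)$ in the spins of $S$ is at most $C|S|e^{-c''t}\le C$. Hence $P_tg$ and $P_t\Pi_Sg$ agree up to a constant factor for every $g\ge0$. By (iii) and (\ref{cheeger}),
\[
|\partial_iP_t(f-\Pi_Sf)|\ \le\ Ce^{-c''t}P_t|f-\Pi_Sf|\ \le\ Ce^{-c''t}P_t|\nabla_Sf| .
\]
For $j\notin S$ we have $\gamma t-d(i,j)\le-c't-d(i,j)/2$. So (\ref{speed}), (\ref{comm}) and (\ref{cheeger}) give
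\[
|\partial_iP_t\Pi_Sf|\ \le\ Ce^{-c't}\sum_{j\notin S}e^{-d(i,j)/2}\,P_t\big(|\partial_jf|+|\nabla_Sf|\big).
\]
Let $\eta=(c''-c)/(2\gamma+2c')\le1/2$. Then $e^{-c''t}\le e^{-ct-\eta d(i,j)}$ for $j\in S$. Since $|\nabla_Sf|\le\sum_{j\in S}|\partial_jf|$, adding the two estimates proves (ii).\qed\bigskip

{\bf Proof of Theorem \ref{main}\,(i).} This is a version of Kuwada's duality argument \cite{Ku}. Let $t>0$. By mollification, (ii) extends to bounded Lipschitz functions. Let $\varepsilon_j$ be the right side in (i), with the constants from (ii). For bounded Lipschitz $f$ and $\vartheta\in[0,1]$, put $x_\vartheta=x+\vartheta(y-x)$ and
\[
F_\vartheta(z)=\sup\{f(z'):|z'^j-z^j|\le\vartheta\varepsilon_j\text{ for all }j\}.
\]
Then $F_\vartheta$ increases in $\vartheta$. Wherever it is differentiable,
\[
\liminf_{h\downarrow0}h^{-1}(F_{\vartheta+h}-F_\vartheta)\ \ge\ \sum_j\varepsilon_j|\partial_jF_\vartheta| .
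\]
By (ii), $|(y-x)\cdot\nabla P_tF_\vartheta|\le\sum_j\varepsilon_jP_t|\partial_jF_\vartheta|$. By Fatou's lemma, the continuous function $\vartheta\mapsto P_tF_\vartheta(x_\vartheta)$ thus has non-negative lower right derivative, and $P_tf(x)\le P_tF_1(y)$.

Let $\mathcal K=\{z:|z^j|\le\varepsilon_j\text{ for all }j\}$. Approximating indicators, we obtain $\delta_xP_t(A)\le\delta_yP_t(A+\mathcal K)$ for all closed sets $A$. By Strassen's theorem \cite{St}, this is equivalent to the existence of a coupling with $Y-X\in\mathcal K$ almost surely.\qed

\section{Proofs of the consequences and examples}

{\bf Proof of Corollary \ref{corW}.} The matrix $(e^{-\eta d(i,j)})$ has bounded row and column sums, so it is bounded on every $\ell^q$, uniformly in $q$. Choosing the couplings in Theorem \ref{main}\,(i) measurably in $(x,y)$ and integrating against a coupling of $\nu$ and $\nu'$ gives (\ref{Wpq}).

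The converse is classical, cf.\ \cite{CW}. If (\ref{Wpq}) holds, then $\Var_\mu(P_tf)=O(e^{-2ct})$ for every Lipschitz function $f$. Hence the spectral measure of $f-\mu(f)$ for $-\cL$ is supported in $[c,\infty)$. Lipschitz functions are dense in $L^2(\mu)$.\qed\bigskip

{\bf Proof of Corollary \ref{corcons}.} The gradient bound follows from Theorem \ref{main}\,(ii) by taking $\ell^2$ norms and using Minkowski's inequality. It implies
\[
|\nabla P_tu|^2/P_tu\ \le\ Ce^{-2ct}P_t(|\nabla u|^2/u).
\]
Inserting this into the identity
\[
P_t(u\log u)-P_tu\log P_tu=\frac12\int_0^tP_{t-s}\big(|\nabla P_su|^2/P_su\big)\,ds
\]
proves (a). The same bound shows that the Fisher information $I(t)$ of $\nu P_t$ w.r.t.\ $\mu$ satisfies $I(t)\le Ce^{-2ct}\int_1^2I(s)\,ds$ for $t\ge2$. The integral is at most $2\Ent(\nu|\mu)$, and (b) follows from Proposition \ref{static}\,(c). Finally, (c) follows from Theorem \ref{main}\,(iii), because $\int p_t(y,z)\mu(dy)=1$.\qed\bigskip

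{\bf Proof of Proposition \ref{static}.} From the previous sections we use only (\ref{speed}) and the identity (\ref{comm}). The implication (c)$\Rightarrow$(a) follows by linearization. If (a) holds, then by (\ref{speed}),
\[
|\Cov_\mu(g,g')|=\Big|\tfrac12\int_0^t\mu(\nabla P_sg\cdot\nabla g')\,ds+\Cov_\mu(P_tg,g')\Big|\ \le\ Ce^{\gamma t-d(i,j)}+Ce^{-\lambda_*t}.
\]
Choosing $t=d(i,j)/(2\gamma)$ gives (b).

For (b)$\Rightarrow$(c) we follow the martingale method of Lu and Yau \cite{LY}. Condition (b) has two immediate consequences. If $g$ is a $1$-Lipschitz function of $x^l$, and $F$ is any Lipschitz function, then for all $S$,
\begin{equation}\label{two}
\|\partial_{l'}\Pi_Sg\|_\infty\le Ce^{-\kappa_0d(l,l')},\qquad\big(\Pi_S(F-\Pi_SF)^2\big)^{1/2}\le C\sum_{l'\in S}\|\partial_{l'}F\|_\infty .
\end{equation}
By (\ref{ass}), for each $K$ the potential $U$ is a bounded perturbation of a function with Hessian at least $K$. By the Bakry--\'Emery and Holley--Stroock criteria \cite{BGL}, all systems with at most $N$ sites satisfy (c) and (\ref{T1}) with constants depending only on $N$.

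Number the sites of $\Lambda$ by $1,\dots,n$, and let $E_j$ be the conditional expectation under $\mu$ given $x^1,\dots,x^j$. By (b), the conditional law of $x^j$ given $x^1,\dots,x^{j-1}$ has a potential with Hessian at least $\nabla^2U-C$. So it satisfies (c) and (\ref{T1}) uniformly as well. Let $\nu=u\mu$ with $\log u\in C_b^1$, and set
\[
h_j=\nu\big(\log(E_ju/E_{j-1}u)\big),\qquad I_j=\nu(|\partial_j\log u|^2).
\]
Then $\Ent(\nu|\mu)=\sum_jh_j$, and by (\ref{comm}),
\begin{equation}\label{LYstep}
h_j\le CI_j+C\nu(|\chi_j|^2),\qquad\chi_j=\nu(\partial_jH\,|\,x^1,\dots,x^j)-E_j\partial_jH .
\end{equation}

Fix an integer $\ell\ge1$. Let $S=\{l>j:d(l,j)\le\ell\}$, $S'=\{l>j:d(l,j)=\ell+1\}$ and $F=\Pi_S\partial_jH$. Replacing $\partial_jH$ by $F$ changes $\chi_j$ by at most $C_\ell(\sum_{l\in S}I_l)^{1/2}$ in $L^2(\nu)$. Among the sites $l>j$, $F$ depends only on those in $S'$, with derivatives at most $Ce^{-\kappa_0\ell}$.

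For $l>j$, $\partial_lE_lF$ equals $E_l\partial_lF$ minus the conditional covariance of $F$ and $\partial_lH$. In this covariance we may first condition $\partial_lH$ on the spins in $S'$. The Cauchy--Schwarz inequality and (\ref{two}) then give
\[
\|\partial_lE_lF\|_\infty\le C\ell^De^{-\kappa_0\ell}\sum_{l'\in S'}e^{-\kappa_0d(l,l')}\le\varepsilon_\ell\,e^{-\kappa_0d(l,j)/2},\qquad\varepsilon_\ell=C\ell^{2D}e^{-\kappa_0\ell/2}.
\]
We write $F-E_jF=\sum_{l>j}(E_lF-E_{l-1}F)$ and apply (\ref{T1}) at site $l$ to the $l$-th term. This yields
\[
\|\chi_j\|_{L^2(\nu)}\le C_\ell\Big(\sum_{l\in S}I_l\Big)^{1/2}+C\varepsilon_\ell\sum_le^{-\kappa_0d(l,j)/2}\sqrt{h_l}.
\]
Summing (\ref{LYstep}) over $j$, we get $\sum_jh_j\le C_\ell\sum_jI_j+C\varepsilon_\ell^2\sum_jh_j$. For large $\ell$ this proves (c). Note that (b) has been used only for proper subsets of $\Lambda$.\qed\bigskip

{\bf Proof of Corollary \ref{corchain}.} For real spins with quadratic interaction, results of this kind are due to Zegarli\'nski \cite{Z}. By tensorization it suffices to prove Proposition \ref{static}\,(c) for connected $\Lambda$. By the last remark, it is then enough to verify (b) for paths $\Lambda=\{1,\dots,n\}$.

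Let $x,x'$ be independent with law $\mu$, and let $r_j=|x^j-x'^j|$. Integration by parts in $x^j$ and $x'^j$ gives
\[
2k\ \ge\ 2a_0\,\E r_j^{2+\theta}-C\max_l\E r_l^2 .
\]
Choosing $j$ that attains the maximum shows that $\E r_j^2\le C$ for all $j$.

Under $\mu$ the spins form a Markov chain with kernels
\[
\pi_j(y,dz)\ \propto\ \exp\big(-U(z)-V_{j-1,j}(y,z)-R_j(z)\big)\,dz .
\]
Here $R_n$ is the boundary term, and $\nabla R_{j-1}(y)=\int\nabla_yV_{j-1,j}(y,z)\,\pi_j(y,dz)$. We claim that for a suitable constant $K$,
\begin{equation}\label{Rj}
|\nabla R_j(z)-\nabla R_j(z')|\ \le\ 2L|z-z'|+K\qquad\text{for all }j .
\end{equation}
This is clear for $j=n$. Suppose it holds for $j$. Let $Z,Z'$ be independent with laws $\pi_j(y,\cdot)$ and $\pi_j(y',\cdot)$, and put $r=|y-y'|$, $\rho=|Z-Z'|$. Integration by parts gives $2k\ge\E[2a_0\rho^{2+\theta}-C\rho^2-(K+Lr)\rho]$. Since $\theta>1$,
\begin{equation}\label{sub}
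\E\rho\ \le\ C(1+K+r)^{1/2},
\end{equation}
with $C$ independent of $K$. As $|\nabla R_{j-1}(y)-\nabla R_{j-1}(y')|\le Lr+L\E\rho$, (\ref{Rj}) follows for $j-1$ if $K$ is large.

By the triangle inequality with an independent copy of $Z$, (\ref{sub}) holds for every coupling of the two kernels, with $2C$ in place of $C$. The logarithm of their density ratio is $Lr$-Lipschitz, so their relative entropy is at most $Lr\,\E\rho$. Hence a maximal coupling has $\rho=0$ with probability at least $\frac12\exp(-C(1+r)^{3/2})$.

Choose $r_0\ge1$ such that $\E\rho\le r/2$ for $r\ge r_0$, and then choose a constant $A$ large. Treating $r\ge r_0$ and $r<r_0$ separately, we see that the maximal coupling reduces the expectation of $1_{r>0}(A+r)$ by a factor $e^{-\kappa_0}<1$ in each step. Consequently, for $i\le j$,
\[
|\Cov_\mu(g(x^i),g'(x^j))|\ \le\ \tfrac12\,e^{-\kappa_0(j-i)}\,\E[r_i(A+r_i)]\ \le\ Ce^{-\kappa_0(j-i)} .
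\]
This is (b).\qed\bigskip

{\bf Proof of Corollary \ref{corphi}.} If $\lambda_*>0$, the susceptibility is finite by Proposition \ref{static}\,(b).

Conversely, if it is finite, then the Simon--Lieb inequality for $\varphi^4$ \cite{BFS} implies that $\mu_{\Lambda,0}(x^ix^j)$ decays exponentially in $d(i,j)$, uniformly in $\Lambda$. A boundary condition acts as an external field. The inequality of Ding, Song and Sun \cite{DSS}, in the form \cite[Proposition 2.4]{BD}, states that for every external field,
\[
0\ \le\ \Cov(x^i,x^j)\ \le\ \mu_{\Lambda,0}(x^ix^j).
\]
If $g,g'$ are $1$-Lipschitz, then $z\pm g(z)$ and $z\pm g'(z)$ are increasing. The FKG inequality therefore gives $|\Cov(g(x^i),g'(x^j))|\le\Cov(x^i,x^j)$, and condition (b) follows.\qed

\end{document}
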